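# Almost Every Link Matters: Limits on Sparsifying and Designing Node-Capacitated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study undirected networks whose capacities lie on the nodes. With edge capacities, a near-linear number of edges preserves every cut almost exactly. We show that with node capacities almost no compression is possible in the worst case, even with polynomial error. For every $\epsilon>0$ there is a $\delta>0$ such that preserving the maximum flow between every two vertex sets within a factor $n^\delta$ requires $n^{2-\epsilon}$ edges in a subgraph, and $n^{2-\epsilon}$ bits in any data structure. The same space is needed to output an $n^\delta$-approximate minimum $s$-$t$ vertex cut after one pass over the edges. The proofs rest on a new construction of Matching-Contractors, with $n^{2-o(1)}$ edges for any subpolynomial contraction.

On the positive side, every graph has a subgraph with $\tilde O(n)$ edges that preserves these flows within a factor $\tilde O(n^{1/3})$. Finally, we consider single-sink node-capacitated network design for a list of traffic patterns. Unless NP has quasi-polynomial time algorithms, it has no $2^{\log^{1-\epsilon}n}$-approximation, even with congestion $n^{1/4-\epsilon}$.

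## 1 Introduction

In many data networks the routers, more than the links, limit the throughput and consume the energy. This led Krishnaswamy, Nagarajan, Pruhs and Stein [22] to study network design with node costs and a common node capacity. For one known traffic matrix, they find a network of polylogarithmically approximate cost with polylogarithmic congestion.

Their analysis relies on cut sparsification [18], which is a theorem about edge cuts. To apply it, they first group the terminals into clusters tailored to the given traffic. This raises two questions. Is there a sparsification theorem for node capacities, valid for all traffic at once? And does their guarantee survive when the network must serve several traffic patterns? We answer both questions negatively.

Let $G=(V,E)$ be an undirected graph with $|V|=n$. For $X,Y\subseteq V$, let $\kappa_G(X,Y)$ be the maximum number of vertex-disjoint paths from $X$ to $Y$. This is the maximum flow when every node, including the endpoints, has capacity one. By Menger's theorem it is also the smallest size of a vertex set that meets all $X$-$Y$ paths. In the **Node-Capacitated Sparsification Problem** we seek one of the following, for a given *quality* $\beta\ge1$.

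- A *$\beta$-sparsifier* is a spanning subgraph $H$ with $\kappa_H(X,Y)\ge\kappa_G(X,Y)/\beta$ for all $X,Y$.
- A *$\beta$-sketch* is a bit string from which a fixed decoder computes a $\beta$-estimate of $\kappa_G(X,Y)$ for all $X,Y$. A *$\beta$-estimate* of $\kappa$ is a number in $[\kappa/\beta,\kappa]$.

Sketches include graphs with auxiliary vertices or new weights, and collections of trees, all measured by their description length.

High degree alone is no obstacle, since each node carries only one unit. For instance, a constant-degree expander is an $O(1)$-sparsifier of the complete graph. For edge capacities, $O(n\log n)$ reweighted edges always give quality $1.01$ [7]. One might therefore hope for near-linear size and polylogarithmic quality. In fact the exponent of the trivial $n^2$ bound cannot be improved.

**Theorem 1** *For every $\epsilon>0$ there is a $\delta>0$ such that the following hold for all large $n$.*

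*(i) There is an $n$-vertex bipartite graph whose $n^\delta$-sparsifiers all have at least $n^{2-\epsilon}$ edges.*

*(ii) Any scheme of $n^\delta$-sketches uses at least $n^{2-\epsilon}$ bits on some $n$-vertex bipartite graph.*

*For polylogarithmic quality, both bounds are $n^{2-O(1/\log\log n)}$.*

There are similar consequences for algorithms that read the edges once, in an adversarial order, and then answer. With edge capacities, a nearly minimum $s$-$t$ cut can be found this way in $\tilde O(n)$ space [1]. Below, a randomized algorithm must succeed with probability $2/3$.

**Theorem 2** *For every $\epsilon>0$ there is a $\delta>0$ such that, for all large $n$, a one-pass algorithm on $n$-vertex undirected graphs needs:*

*(i) $n^{2-\epsilon}$ bits to output an $n^\delta$-approximate minimum $s$-$t$ vertex cut, or an $n^\delta$-approximate maximum family of internally disjoint $s$-$t$ paths, even if randomized;*

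*(ii) $n^{2-\epsilon}$ bits to output an $n^\delta$-estimate of the global vertex connectivity, if deterministic;*

*(iii) $n^{3/2-\epsilon}$ bits to output an $n^\delta$-estimate of the $s$-$t$ vertex connectivity, even if randomized.*

Both theorems come from a family of graphs introduced by Assadi, Bernstein, Langley, Lau and Wang [4] for load balancing. Consider a bipartite graph with *clients* $L$ and *servers* $R$. It is a **$\lambda$-Matching-Contractor** (briefly, a $\lambda$-contractor) if its edges can be partitioned into matchings $M_1,\dots,M_h$ with the following property. For each $i$ there is a set $S_i\subseteq R$ with $|S_i|\le|M_i|/\lambda$, such that every edge outside $M_i$ that touches a client of $M_i$ ends in $S_i$.

The authors of [4] ask how dense such a graph can be. They construct contractors with $n^{1+\Omega(\epsilon^2)}$ edges for $\lambda=n^{1/4-O(\epsilon)}$. This is the closest earlier result that we know of, and by Lemma 8 it already gives a slightly superlinear bound for our problem. We show that the right exponent is $2$ whenever $\lambda=n^{o(1)}$. All logarithms are base two.

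**Theorem 3** *There are constants $c$ and $\tau_0$ with the following property. If $\lambda\ge2$ and $\tau=\log n/\log\lambda\ge\tau_0$, then some $\lambda$-contractor on $n$ vertices has at least $n^{1-c/\log\tau}$ matchings, each with at least $n^{1-c/\log\tau}$ edges.*

We also show that, up to logarithmic factors, load balancing is the only obstacle to sparsifying a general graph. A subgraph of a bipartite graph is a *$\beta$-skeleton* if every client set that can be matched in the whole graph can be assigned, along edges of the subgraph, with at most $\beta$ clients per server. By Hall's theorem, a $\beta$-sparsifier of a bipartite graph is a $\lceil\beta\rceil$-skeleton. We prove a converse.

**Theorem 4** *Suppose that for all $n'\le n$, every bipartite graph with at most $n'$ vertices per side has a $\beta$-skeleton with at most $\ell n'$ edges. Then every $n$-vertex graph has an $O(\beta\log^3n)$-sparsifier with $O(n(\ell+\log^2n)\log n)$ edges. In particular, every graph has an $O(n^{1/3}\log^3n)$-sparsifier with $O(n\log^3n)$ edges.*

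We now return to design. An instance of the **Robust Single-Sink Node-Capacitated Network Design Problem** (RSSNC) has an undirected graph with node costs and a common node capacity $q$. It also has a free, uncapacitated sink $t$, and a list of *traffic patterns*, each a set of sources. We want a cheapest vertex set $V'$ such that, for each pattern separately, $G[V']$ can concurrently carry one unit from each of its sources to $t$. A solution has *congestion* $\beta$ if this is possible with capacity $\beta q$. For a single pattern, [22] gives an $O(\log^3n)$-approximation with congestion $O(\log^4n)$.

**Theorem 5** *Let $0<\epsilon<1/4$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial-time algorithm for RSSNC is $2^{\log^{1-\epsilon}n}$-approximate in cost with congestion $n^{1/4-\epsilon}$. This holds for $q=1$, and even if the algorithm may split flows while the optimum may not.*

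Three limitations should be noted. Our $\delta$ is exponentially small in $1/\epsilon$. We do not know whether the exponent $3/2$ in Theorem 2(iii) is tight. Theorem 4 is an existence statement, and together with [4] it places the best quality at near-linear size between $n^{1/4-o(1)}$ and $\tilde O(n^{1/3})$.

### 1.1 Additional Related Results

Vertex cuts of size less than $k$ can be preserved exactly with $O(kn)$ edges [24]. Disjoint copies of the graph in Theorem 1 show that $\Omega(nk^{1-\epsilon})$ edges are needed even to preserve them within a factor $k^\delta$. In streams, $k$-vertex-connectivity can be decided in $\tilde O(kn)$ space, and this is essentially optimal for the exact problem [5, 17]. Subgraphs that control node congestion together with distances are studied in [9]. A separate line of work reduces the number of *vertices* while preserving cuts or flows among terminals; see [8, 12] for lower bounds there.

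Ruzsa–Szemerédi graphs [28] are unions of large induced matchings, and they govern the sparsification of matchings [16]. They can be nearly complete [2]. But an induced matching places no limit on how many other servers its clients can reach, and flow can escape through those servers. A contractor must limit this number.

Vertex-connectivity network design is known to be hard to approximate [10, 21]. Those reductions saturate all but one unit of a requirement, so they do not tolerate congestion.

### 1.2 Overview of Technical Results

Our clients and servers are lattice points, and each matching is a translation by a vector $z$. As in Behrend's construction [6], the vectors lie on a sphere. Hence, among all steps available to a client, $z$ goes strictly farthest in direction $z$. Lattice constructions of induced matchings in this spirit appear in [2, 14].

The new point is to let the matching for $z$ cover an entire half-space of servers. Every other edge at its clients then lands in a smaller, parallel half-space. We need the smaller one to hold $\lambda$ times fewer points. We choose the vectors far enough apart that only a few such shifts empty the box of servers. So a drop by a factor $\lambda$ must occur while the half-space is still large.

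For Theorem 4 we repeatedly remove a well-linked balanced separator, as in the expander hierarchies of [23, 26]. A few edges keep each separator well linked, as in [11]. It then hardly matters which separator vertex an edge leads to, so a skeleton can stand in for all edges that touch the separator.

For Theorem 5 we combine Label Cover with the contractors of [4], which are built from set systems with small intersections [25]. Each traffic pattern tests one constraint. The edges belonging to other constraints lead to too few nodes to be useful.

## 2 Lower Bounds for Node-Capacitated Sparsification

### 2.1 Roadmap

We build the contractors in Subsection 2.2. We derive Theorem 1 in Subsection 2.3 and Theorem 2 in Subsection 2.4. The deductions of Theorems 1(i) and 2(i) parallel those given for load balancing in [4]. We write $m=\sum_i|M_i|$ for the number of edges of a contractor.

### 2.2 Existence of Dense Contractors

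Fix integers $C\ge2$ and $d\ge1$. We first choose the directions.

**Lemma 6** *There is a set $Z\subseteq\{0,\dots,C-1\}^d$ with $|Z|\ge C^d/(dC^25^d)$ such that $\langle z-z',z\rangle\ge d/2$ for all distinct $z,z'\in Z$.*

**Proof:** The squared length of a point in the box takes at most $dC^2$ values. So some sphere about the origin contains at least $C^d/(dC^2)$ of these points. The number of integer vectors $u$ with $\|u\|^2\le d$ is at most
$$\sum_{u\in\mathbb Z^d}2^{d-\|u\|^2}=\Big(2\sum_{j\in\mathbb Z}2^{-j^2}\Big)^d\le5^d.$$
Repeatedly move one of the remaining points of the sphere to $Z$, and discard all points within squared distance $d$ of it. This gives the stated size. Distinct $z,z'\in Z$ have equal length, so $\langle z-z',z\rangle=\|z-z'\|^2/2\ge d/2$. □

**Lemma 7** *For every $\lambda\ge2$ there is a $\lambda$-contractor with at most $(3C)^d$ vertices and $|Z|$ matchings, each with at least $C^d\lambda^{-2C^2}$ edges.*

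**Proof:** The servers are $R=\{0,\dots,C-1\}^d$. The clients are a separate copy $L$ of $\{-(C-1),\dots,C-1\}^d$. For $z\in Z$ and an integer $j\ge0$, define
$$R_z(j)=\{a\in R:\ \langle a,z\rangle\le dC^2-jd/2\}.$$
Since $0\le\langle a,z\rangle\le dC^2$, we have $R_z(0)=R$ and $R_z(2C^2+1)=\emptyset$. Let $j_z$ be the smallest $j\ge0$ with
$$|R_z(j+1)|\le|R_z(j)|/\lambda.$$
Then $j_z\le2C^2$. Every earlier step loses less than a factor $\lambda$, so $|R_z(j_z)|\ge C^d\lambda^{-2C^2}$. Set
$$M_z=\{(a-z,\,a):a\in R_z(j_z)\}\subseteq L\times R,\qquad S_z=R_z(j_z+1).$$
Each $M_z$ is a matching, and $|S_z|\le|M_z|/\lambda$. An edge determines its vector $z$, so the matchings are disjoint. Our graph is their union.

Consider a client $a-z$ of $M_z$, and an edge of another matching $M_{z'}$ at this client. Its server is $a'=a-z+z'\in R$. By Lemma 6,
$$\langle a',z\rangle=\langle a,z\rangle-\langle z-z',z\rangle\le dC^2-(j_z+1)d/2.$$
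Hence $a'\in S_z$, as required. □

**Proof of Theorem 3:** Take $C=\lfloor\tau^{1/3}\rfloor$ and $d=\lfloor\log n/\log(3C)\rfloor$. Since $\lambda\ge2$ we have $\tau\le\log n$. So $C\ge2$ and $d\ge1$ when $\tau_0$ is large enough. Apply Lemma 7, and add isolated vertices to reach $n$.

We have $C^d\ge n/(3C\cdot3^d)$. Thus the number of matchings and the size of each are both at least
$$\frac{n}{3dC^3\cdot15^d\cdot\lambda^{2C^2}}.$$
Each of the three factors in the denominator is $n^{O(1/\log\tau)}$:

- $3dC^3\le3\log^2n\le n^{O(1/\log\log n)}$, and $\log\tau\le\log\log n$.
- $15^d\le n^{\log15/\log(3C)}$, and $\log(3C)\ge\frac13\log\tau$.
- $\lambda^{2C^2}=n^{2C^2/\tau}\le n^{2\tau^{-1/3}}$. □

### 2.3 From Contractors to Sparsifiers and Sketches

We identify a spanning subgraph with its edge set.

**Lemma 8** *Let $H,H'$ be spanning subgraphs of a $\lambda$-contractor, and let $X$ be the set of clients of $M_i\cap(H\setminus H')$. Then $\kappa_H(X,R)=|X|$. In $H'$, all neighbors of $X$ lie in $S_i$, and so $\kappa_{H'}(X,R)\le|M_i|/\lambda$.*

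**Proof:** In $H$, edges of $M_i$ match $X$ into $R$. In $H'$ these edges are missing, and all other edges at $X$ end in $S_i$. □

Call $H$ and $H'$ *close* if, for every $i$, both $M_i\cap(H\setminus H')$ and $M_i\cap(H'\setminus H)$ have at most $\beta|M_i|/\lambda$ edges.

**Claim 9** *Let $\lambda\ge8\beta$. Suppose each spanning subgraph of a $\lambda$-contractor is given a bit string, and subgraphs with equal strings are close. Then some string has length at least $0.18m-1$.*

**Proof:** Close subgraphs differ in at most $m/4$ edges. So each string is given to at most $\sum_{j\le m/4}\binom mj\le2^{0.82m}$ of the $2^m$ subgraphs. There are therefore at least $2^{0.18m}$ different strings. □

**Choice of parameters.** We may assume $\epsilon<1$. Put $\beta=n^\delta$ and $\lambda=100\beta^2$, where $\delta\le\epsilon/8$. If $\delta$ is small enough and $n$ is large, Theorem 3 gives a $\lambda$-contractor $G$ on $\lfloor n/4\rfloor$ vertices with
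$$h\ge n^{1-\epsilon/4},\qquad|M_i|\ge n^{1-\epsilon/4}\ \text{ for all }i,\qquad m\ge n^{2-\epsilon/2}.$$
We use this $G$ for the rest of the section. Unless stated otherwise, instances are padded to $n$ vertices with isolated vertices.

**Proof of Theorem 1:** Let $H'$ be a $\beta$-sparsifier of $G$. Lemma 8 with $H=G$ gives $|M_i\setminus H'|\le\beta|M_i|/\lambda$ for every $i$. So $H'$ omits at most a $1/(100\beta)$ fraction of the edges, which proves (i).

Next suppose $H$ and $H'$ are not close. By Lemma 8, for some $X$ the values $\kappa_H(X,R)$ and $\kappa_{H'}(X,R)$ differ by more than a factor $\beta$. No number is a $\beta$-estimate of both, so the two graphs have different sketches. Claim 9 now proves (ii).

For polylogarithmic $\beta$, the same argument uses Theorem 3 with $\log\tau=\Theta(\log\log n)$. □

### 2.4 Proof of Theorem 2

In each part, the stream begins with edges taken from $G$. Let $\Pi$ be the algorithm's memory after these edges, and let $\omega$ be its random string. If the memory has $b$ bits and $x_1,\dots,x_h$ are independent inputs, then
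$$\sum_i I(x_i;\Pi\mid\omega)\le b.\tag{1}$$

**Finding a cut or the paths.** For each $i$ independently, let $x_i$ be a uniformly random subset of $M_i$ of size $\lfloor|M_i|/(4\beta)\rfloor$. Stream all these edges.

Fix $i$, and write $k=|M_i|$, $r=|x_i|$ and $u=r/(2\beta)$. For large $n$ we have $r\ge k/(5\beta)$, so $|S_i|\le u$. Continue the stream by joining a new vertex $s$ to the clients of $M_i$, and a new vertex $t$ to all servers. The edges of $x_i$ give $r$ disjoint paths. The servers of $x_i$ together with $S_i$ form a cut. So the optimum lies between $r$ and $2r$.

A correct cut has at most $2\beta r\le k/2$ vertices, and it touches every edge of $x_i$. It therefore identifies at most $k/2$ edges of $M_i$ among which $x_i$ lies. At most a $2^{-r}$ fraction of the $r$-subsets of $M_i$ are consistent with this.

A correct family has at least $r/\beta=2u$ paths. The second edge of each path either ends in $S_i$ or belongs to $x_i$. So the family names at least $u$ edges of $x_i$. At most a fraction $(r/k)^u\le2^{-u}$ of the $r$-subsets contain them.

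In both cases the output is a function of $(\Pi,\omega)$. With probability at least $2/3$, it confines $x_i$ to a $2^{-u}$ fraction of its values. Conditioning on the indicator of this event gives
$$H(x_i\mid\Pi,\omega)\le1+\log\binom kr-\frac23u.$$
Thus $I(x_i;\Pi\mid\omega)\ge\frac23u-1=\Omega(|M_i|/\beta^2)$. By (1), $b=\Omega(m/\beta^2)\ge n^{2-\epsilon}$.

**Deterministic estimation.** By Claim 9, it suffices to show that two subgraphs $H,H'$ of $G$ that lead to the same memory are close. Suppose they are not. After possibly swapping them, Lemma 8 gives $i$ and $X$ with $|X|>\beta|S_i|$.

Continue both streams by dividing the unused vertices into two cliques, each of size at least $n/4$. Join the first clique completely to $X$, and the second to all other vertices of $G$.

In the graph built from $H'$, the set $S_i$ separates the cliques. In the graph built from $H$, delete any set of fewer than $|X|$ vertices. Part of each clique survives, and every surviving vertex of $G$ is adjacent to one of these parts. Some edge of $M_i$ at $X$ also survives, so the graph stays connected. The two connectivities differ by more than a factor $\beta$, but the algorithm gives the same answer. This is a contradiction.

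**Randomized estimation.** We use the main technical theorem on the Boolean Hidden Matching problem, in the following special case.

**Theorem 10 ([15])** *There is a constant $\gamma>0$ such that the following holds for all large $k$. Let $x$ be uniform on a subset of $\{0,1\}^k$ of size at least $2^{k-\gamma\sqrt k}$. Let $P$ be a uniformly random collection of $\lfloor k/4\rfloor$ disjoint pairs of coordinates. Then the expectation over $P$ of the total variation distance between $(x_e\oplus x_f)_{\{e,f\}\in P}$ and a uniform string is at most $1/10$.*

Give each edge $e$ of $G$ an independent uniform bit $x_e$, and let $x_i$ denote the bits on $M_i$. Stream three graphs on disjoint copies of $V(G)$. The graphs $G^s$ and $G^1$ contain the edges with bit $1$, and $G^0$ contains those with bit $0$.

Suppose $b\le n^{3/2-\epsilon}$. By (1), some $i$ has $I(x_i;\Pi\mid\omega)\le b/h=o(\sqrt k)$, where $k=|M_i|$. Choose $P$ on the edges of $M_i$ as in Theorem 10, and order each pair by a fixed rule. Give each pair $(e,f)$ a bit $w_{ef}$. In the *parity case*, $w_{ef}=x_e\oplus x_f$. In the *uniform case*, these bits are independent and uniform.

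Continue the stream by joining $s$ to the servers of $G^s$, and $t$ to the servers of $G^0$ and $G^1$. For each pair $(e,f)$, add a *cross edge* from the client of $e$ in $G^s$ to the client of $f$ in $G^{w_{ef}}$. Call the pair *open* if $x_e=1$ and $x_f=w_{ef}$. This says that $e$ and $f$ are present in these two copies.

Open pairs give disjoint $s$-$t$ paths. In the uniform case each pair is open independently with probability $1/4$. So the connectivity is at least $k/20$ with probability $1-o(1)$.

In the parity case no pair is open. Every $s$-$t$ path uses a cross edge. If the path avoids the three copies of $S_i$, then the edges just before and after that cross edge belong to $M_i$, which would make the pair open. So the connectivity is at most $3k/\lambda<k/(20\beta)$. Hence the algorithm distinguishes the two cases with advantage $1/3-o(1)$.

Now let $\mu$ be the conditional law of $x_i$ given $(\Pi,\omega)$. The random variable $\log(2^k\mu(x_i))$ has mean $I(x_i;\Pi\mid\omega)=o(\sqrt k)$. Its negative part has mean at most $1$, since $y\log(1/y)\le1$ on $[0,1]$. Put $g=\lfloor\gamma\sqrt k\rfloor$. By Markov's inequality, $\mu(x_i)>2^{g-1-k}$ has probability $o(1)$.

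So with probability $1-o(1)$, the law $\mu$ is within distance $o(1)$ of a law whose probabilities are all at most $2^{g-k}$. Such a law is a mixture of uniform distributions on sets of size $2^{k-g}$. By Theorem 10, the laws of $(\omega,\Pi,P,w)$ in the two cases are within distance $1/10+o(1)$. The output is a function of this tuple, so we have a contradiction. This completes the proof of Theorem 2. □

## 3 Sparsifiers for General Graphs

### 3.1 Roadmap

We cluster the vertices into a hierarchy of separators, and give each separator a sparse subgraph that keeps it connected under deletions. We then replace the edges at each separator by a skeleton. We use two known results. The first is the cut-matching game.

**Theorem 11 ([19])** *There is an integer $\rho=O(\log^2n)$, $\rho\ge1$, with the following property. Let $U$ be a set of even size at most $n$, and fix a perfect matching across each bisection of $U$. Then some list of at most $\rho$ of these matchings forms a multigraph in which every $T\subseteq U$ with $|T|\le|U|/2$ has at least $|T|/2$ outgoing edges.*

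**Theorem 12 ([20])** *Every bipartite graph with $n$ clients has an $O(n^{1/3})$-skeleton with at most $2n$ edges.*

### 3.2 Clustering

The first lemma uses a known exchange argument; compare [23, 26].

**Lemma 13** *Every graph $K$ has a vertex set $U$ such that:*

*(i) each component of $K-U$ has at most $|V(K)|/2$ vertices;*

*(ii) $\kappa_K(X,Y)=|X|$ for all disjoint $X,Y\subseteq U$ of equal size.*

**Proof:** Take a smallest $U$ satisfying (i), and suppose (ii) fails for $X,Y$. Menger's theorem gives sets $A\supseteq X$ and $B\supseteq Y$ that cover $V(K)$, with $|A\cap B|<|X|$ and no edge between $A\setminus B$ and $B\setminus A$. By symmetry assume $|A\setminus B|\le|V(K)|/2$.

The set $U'=(U\setminus A)\cup(A\cap B)$ is smaller than $U$. Each component of $K-U'$ either lies in $A\setminus B$, or lies in $B\setminus A$ and avoids $U$. So $U'$ satisfies (i), a contradiction. □

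**Lemma 14** *Let $K$ be connected with at most $n$ vertices, and let $U$ be as in Lemma 13. There is a spanning subgraph $J$ with at most $(\rho+1)|V(K)|$ edges such that, for every $W\subseteq V(K)$, all but at most $5\rho|W|$ vertices of $U$ lie in one component of $J-W$.*

**Proof:** Put a spanning tree in $J$. This handles $W=\emptyset$ and $|U|\le1$. If $|U|$ is odd, set one vertex aside. By Lemma 13(ii), each bisection of the remaining set has a perfect matching realized by vertex-disjoint paths. Add to $J$ the paths of the matchings selected by Theorem 11.

Let $W\neq\emptyset$. Delete from the multigraph of Theorem 11 every edge whose path meets $W$. There are at most $\rho|W|$ such edges. Any resulting component $T$ with at most half of the vertices has lost at least $|T|/2$ outgoing edges. So these components have at most $4\rho|W|$ vertices in total.

There is at most one other component. If it exists, it has at least two vertices, and they are all connected in $J-W$. Counting the vertex set aside, there are at most $4\rho|W|+1\le5\rho|W|$ exceptions. □

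We now define *pieces* recursively. The components of $G$ are pieces. For each piece $K$, take $U_K$ and $J_K$ from Lemmas 13 and 14, and make the components of $K-U_K$ pieces. Each vertex lies in at most $1+\log n$ pieces.

The *home* of an edge is the smallest piece $K$ that contains it. At least one endpoint of the edge lies in $U_K$.

### 3.3 The Final Subgraph: Proof of Theorem 4

For a piece $K$, form a bipartite graph with a client for each vertex of $K$ and a server for each vertex of $U_K$, adjacent as in $K$. Take a $\beta$-skeleton with at most $\ell|V(K)|$ edges. Let $H$ consist of these edges and those of $J_K$, over all pieces. Then $H$ has at most $(\ell+\rho+1)n(1+\log n)$ edges.

Fix $X,Y$, and let $W$ be a smallest set meeting all $X$-$Y$ paths of $H$. In $G$ there are at least $\kappa_G(X,Y)-|W|$ disjoint $X$-$Y$ paths that avoid $W$. Each has an edge whose endpoints lie in different components of $H-W$. Choose one such edge per path. These edges form a matching $M$.

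Let $M_K$ be the edges of $M$ with home $K$. Call a vertex of $U_K$ *stray* if it is an exception in Lemma 14 for the set $W\cap V(K)$. Write each edge of $M_K$ as $vu$ with $u\in U_K$. The clients $v$ are matched by $M_K$. So the skeleton assigns each $v$ to some $u'\in U_K$ with $vu'\in H$, using each $u'$ at most $\beta$ times.

If neither $u$ nor $u'$ were stray, then $v$ would reach $u$ in $H-W$ through $u'$. So one of them is stray. A stray vertex occurs at most once as $u$, and at most $\beta$ times as $u'$. Hence $|M_K|\le5\rho(\beta+1)|W\cap V(K)|$. Summing over the pieces,
$$\kappa_G(X,Y)\le|W|+5\rho(\beta+1)(1+\log n)|W|=O(\beta\log^3n)\cdot\kappa_H(X,Y).$$
Theorem 12 allows $\ell=2$ and $\beta=O(n^{1/3})$, which gives the last assertion. □

## 4 Node-Capacitated Network Design for Many Traffic Patterns

### 4.1 Roadmap

A *Label Cover* instance has a biregular bipartite graph $(U,W,F)$, an alphabet $\Sigma$, and a nonempty relation $\pi_{uw}\subseteq\Sigma\times\Sigma$ for each $uw\in F$. A labeling of $U\cup W$ satisfies $uw$ if the pair of labels lies in $\pi_{uw}$.

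**Theorem 15 ([3, 13, 27])** *There is a constant $c_0>0$ such that, for every integer $p\ge1$, a 3SAT formula of size $N$ can be turned into a Label Cover instance in time $N^{O(p)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $2^{-c_0p}$ fraction.*

We make one copy of the instance for each bit string $x$. A vertex $w\in W$ is shared by all copies that agree on a certain set $I_w$ of coordinates. To test an edge $uw$, we let exactly those coordinates vary. The sources then see many copies of $w$, and few copies of any other vertex of $W$.

### 4.2 The Instance

Put $Q=(|U|+|W|)|\Sigma|$ and $\eta=\epsilon/3$. Let $d$ be the smallest even integer with $2^{\eta^2d}\ge4Q$.

**Claim 16** *In time $2^{O(d)}$ we can find sets $I_w\subseteq[d]$ of size $d/2$, for $w\in W$, such that $|I_w\cap I_{w'}|\le(1/4+\eta)d$ whenever $w\ne w'$.*

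**Proof:** By Hoeffding's inequality for sampling without replacement, a random set of size $d/2$ violates the bound with a fixed one with probability at most $e^{-4\eta^2d}<1/|W|$. So the sets can be chosen one at a time, by exhaustive search. □

The graph has capacity $q=1$, a sink $t$, and the following vertices and edges.

- For each $u\in U$ and $x\in\{0,1\}^d$, there is a source $s(u,x)$ of cost zero. It is adjacent to *left nodes* $(u,x,\sigma)$, one for each $\sigma\in\Sigma$, each of cost $1/(|U|2^d)$.
- For each $w\in W$, $y\in\{0,1\}^{I_w}$ and $\sigma'\in\Sigma$, there is a *right node* $(w,y,\sigma')$ of cost $1/(|W|2^{d/2})$. It is adjacent to $t$.
- For each $uw\in F$, each $x$, and each $(\sigma,\sigma')\in\pi_{uw}$, the node $(u,x,\sigma)$ is adjacent to $(w,x|_{I_w},\sigma')$.

There is one traffic pattern for each $uw\in F$ and each setting of the coordinates outside $I_w$. It consists of the $2^{d/2}$ sources $s(u,x)$ for which $x$ extends that setting.

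The number of vertices is $n\le4Q2^d\le2^{(1+\eta^2)d}$. For fixed $\epsilon$, the construction takes time $N^{O(p)}$.

### 4.3 Proof of Theorem 5

**Lemma 17** *If some labeling satisfies every edge, there is a solution of cost $2$ that routes every pattern unsplittably with congestion one.*

**Proof:** Buy the sink, all sources, and all left and right nodes that agree with the labeling. Each side costs $1$. In a pattern for $uw$, route $s(u,x)$ through its bought left node and the bought right node at $(w,x|_{I_w})$. The strings $x|_{I_w}$ in a pattern are distinct, so these paths meet only at $t$. □

**Lemma 18** *If a solution $V'$ of cost $\alpha$ routes every pattern with congestion $n^{1/4-\epsilon}$, possibly splitting flows, then some labeling satisfies at least a $1/(4\alpha^2)$ fraction of the edges.*

**Proof:** Let $A(u,x)$ be the set of labels $\sigma$ with $(u,x,\sigma)\in V'$. Let $B(w,x)$ be the set of labels $\sigma'$ with $(w,x|_{I_w},\sigma')\in V'$. Call $(uw,x)$ *served* if $A(u,x)\times B(w,x)$ meets $\pi_{uw}$.

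Fix a pattern for $uw$, and a source $s(u,x)$ in it for which $(uw,x)$ is not served. All its flow must leave the star formed by $s(u,x)$ and its left nodes. It can do so only by entering a right node $(w',x|_{I_{w'}},\sigma')$ with $w'\ne w$.

As $x$ ranges over the pattern, $x|_{I_{w'}}$ takes $2^{|I_w\cap I_{w'}|}$ values. So the number of such right nodes is at most
$$Q\,2^{(1/4+\eta)d}\le\tfrac14\,2^{(1/4+\eta+\eta^2)d}.$$
Each carries at most $n^{1/4-3\eta}\le2^{(1/4-3\eta+\eta^2)d}$ units. Since $\eta<1$, together they carry at most $2^{d/2}/4$ units. Thus at least three quarters of each pattern is served. It follows that a uniformly random pair $(uw,x)$ is served with probability at least $3/4$.

By biregularity, $u$ and $w$ are uniform in $U$ and $W$. Therefore $\mathbb E\big[|A(u,x)|+|B(w,x)|\big]=\alpha$. By Markov's inequality, this sum is at most $2\alpha$ with probability at least $1/2$. So with probability at least $1/4$, the pair is served and $|A(u,x)|\,|B(w,x)|\le\alpha^2$.

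Now choose one random $x$. Label each $u$ by a random element of $A(u,x)$, and each $w$ by a random element of $B(w,x)$, independently. Use any label if the set is empty. The expected fraction of satisfied edges is at least $1/(4\alpha^2)$. □

To finish, take $p=\lceil\log N\rceil^{\lceil1/\epsilon\rceil}$. The reduction then runs in quasi-polynomial time, and $\log n=O(p\log N)=O(p^{1+\epsilon})$. Hence $\log^{1-\epsilon}n=o(p)$.

On a satisfiable formula, an algorithm with the guarantee in Theorem 5 returns a solution of cost $2^{o(p)}$, by Lemma 17. On an unsatisfiable formula, every solution with the allowed congestion costs at least $2^{c_0p/2-1}$, by Lemma 18. Such an algorithm would therefore decide 3SAT in quasi-polynomial time. This proves Theorem 5. □

## References

[1] K. J. Ahn and S. Guha. Graph sparsification in the semi-streaming model. In *ICALP*, 2009.

[2] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

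[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[4] S. Assadi, A. Bernstein, Z. Langley, L. C. Lau, and R. Wang. Streaming and communication complexity of load-balancing via matching contractors. In *SODA*, 2025.

[5] S. Assadi and V. Shah. Tight bounds for vertex connectivity in dynamic streams. In *SOSA*, 2023.

[6] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

[7] A. A. Benczúr and D. R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In *STOC*, 1996.

[8] I. Boneh and R. Krauthgamer. Optimal vertex-cut sparsification of quasi-bipartite graphs. arXiv:2207.01459, 2022.

[9] C. Busch, D. R. Kowalski, and P. Robinson. Sparse spanners with small distance and congestion stretches. In *SPAA*, 2024.

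[10] T. Chakraborty, J. Chuzhoy, and S. Khanna. Network design for vertex connectivity. In *STOC*, 2008.

[11] C. Chekuri and J. Chuzhoy. Degree-3 treewidth sparsifiers. In *SODA*, 2015.

[12] Y. Chen, Z. Tan, and M. Yang. Lower bounds on flow sparsifiers with Steiner nodes. arXiv:2602.12645, 2026.

[13] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.

[14] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

[15] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.*, 38(5), 2008.

[16] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

[17] S. Guha, A. McGregor, and D. Tench. Vertex and hyperedge connectivity in dynamic graph streams. In *PODS*, 2015.

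[18] D. R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 24(2), 1999.

[19] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 56(4), 2009.

[20] C. Konrad and A. Rosén. Approximating semi-matchings in streaming and in two-party communication. *ACM Trans. Algorithms*, 12(3), 2016.

[21] G. Kortsarz, R. Krauthgamer, and J. R. Lee. Hardness of approximation for vertex-connectivity network design problems. *SIAM J. Comput.*, 33(3), 2004.

[22] R. Krishnaswamy, V. Nagarajan, K. Pruhs, and C. Stein. Cluster before you hallucinate: Approximating node-capacitated network design and energy efficient routing. In *STOC*, 2014. arXiv:1403.6207.

[23] Y. Long, S. Pettie, and T. Saranurak. Connectivity labeling schemes for edge and vertex faults via expander hierarchies. In *SODA*, 2025. arXiv:2410.18885.

[24] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7, 1992.

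[25] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 49(2), 1994.

[26] H. Räcke, C. Shah, and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. In *SODA*, 2014.

[27] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[28] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.
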